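# On Simplest Ensembles of Generalized Decision Reducts: Tight Time Bounds under ETH and SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ślęzak proved that finding the simplest ensemble of complementary embedded $\partial$-decision reducts is NP-hard. We determine how much time this task takes, up to polynomial factors and under standard hypotheses. For $n$ attributes it can be solved in time $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$. Under the Strong Exponential Time Hypothesis (SETH) even the base 2 of this doubly exponential bound is optimal, already for consistent systems with five-valued attributes and two decision classes. For $r$ objects and at most $c$ classes the task can be solved in time $2^{O(r(c+\log r))}$. Under the Exponential Time Hypothesis (ETH) this exponent has the optimal order, from $c=2$ up to $c=r$. Finally, the problem remains NP-hard for complete truth tables of Boolean functions, where ETH excludes time $2^{O(2^n/n^{95})}$.

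**Keywords:** Rough sets · Generalized decision functions · Ensembles of reducts · Exponential time hypothesis

## 1 Introduction

Generalized decision functions make it possible to replace one large set of attributes with many small ones, whose sets of possible decisions are then intersected. Ślęzak [1] formulated the problem of finding the simplest such ensemble and proved that it is NP-hard [1, Theorem 4]. In the systems built in that proof, the optimal ensemble is a single reduct. Thus the proof does not tell whether ensembles are any harder to optimize than reducts, which can be found by inspecting $2^n$ subsets of $n$ attributes.

We show that, under ETH, they are harder by a whole exponential. Put $W(n)=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. For $r$ objects and at most $c$ decision classes, and with polynomial factors omitted, our results are as follows.

| Decision systems | Sufficient time | Excluded time |
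|---|---|---|
| consistent, five-valued attributes, two classes | $2^{(1+o(1))W(n)}$ | $2^{(1-\varepsilon)W(n)}$, under SETH |
| binary attributes, possibly inconsistent | $2^{(1+o(1))W(n)}$ | $2^{(1-\varepsilon)W(n)}$, under SETH |
| complete Boolean truth tables | $2^{O(2^n/\sqrt n)}$ | $2^{O(2^n/n^{95})}$, under ETH |
| consistent, at most $c$ classes, $2\le c\le r$ | $2^{O(r(c+\log r))}$ | $2^{o(r(c+\log r))}$, under ETH |

The algorithms work for all decision systems. In the last row, $c$ is a function of $r$ subject to mild regularity conditions. We are not aware of earlier lower bounds for this problem that are superexponential in $n$ or in $r$.

Section 2 recalls the problem and the known facts that we use. Section 3 gives the algorithms. Section 4 proves the optimal bound in terms of attributes, Sect. 5 deals with truth tables, and Sect. 6 proves the optimal bound in terms of objects and classes. Section 7 lists the remaining questions.

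## 2 Attribute Decomposition Problem

Let $\mathbb A=(U,A\cup D)$ be a decision system with $r=|U|$ and $n=|A|$. Let $V_D=\{D(u):u\in U\}$ and $c=|V_D|$. The generalized decision induced by $B\subseteq A$ is
$$\partial_B(u)=\{D(u'):u'\in U,\ B(u')=B(u)\}.$$
The system is *consistent* if all sets $\partial_A(u)$ are singletons. Systems are given as explicit tables, $O^*$ hides factors polynomial in the input size, and logarithms are binary.

**Definition 1.** [1] *A family $B_1,\dots,B_m\subseteq A$ is complete if $\bigcap_i\partial_{B_i}(u)=\partial_A(u)$ for all $u\in U$. It is an ensemble of complementary embedded $\partial$-decision reducts, briefly an ensemble, if it is complete and ceases to be so when any component is replaced with a proper subset. One family is simpler than another if its sequence of cardinalities, sorted in descending order and padded with zeros, is lexicographically smaller.*

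In other words, we look at the largest cardinality at which the numbers of components differ, and prefer the family that has fewer of them. We disregard empty components and take the empty intersection to be $V_D$. The following terminology is in the spirit of inhibitory rules [2].

**Definition 2.** *An exclusion is a pair $(u,w)$ with $u\in U$ and $w\in V_D\setminus\partial_A(u)$. A subset $B\subseteq A$ realizes it if $w\notin\partial_B(u)$, that is, if no object with decision $w$ agrees with $u$ on $B$.*

**Proposition 1.** *A family is complete if and only if each exclusion is realized by one of its components. The simplest ensembles are exactly the simplest complete families. Their components are distinct and form an antichain.*

*Proof.* The first claim follows from $\partial_B(u)\supseteq\partial_A(u)$. Shrinking a component makes a family simpler, so a simplest complete family is an ensemble. A component contained in another one can be deleted without losing completeness. □

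The reduction in [1] turns a graph with $N$ vertices into a system with $N$ attributes and $N+1$ objects, whose optimum is a smallest dominating set. These instances are solvable in time $O^*(2^N)$, so they cannot give superexponential bounds. Related results include the inapproximability of single reducts [3] and the NP-hardness of an analogous problem for ensembles of bireducts [4]. Doubly exponential lower bounds under ETH are known for Distinct Vectors [5] and Test Cover [6]. They concern other parameters, such as the number of *selected* attributes. Both problems are singly exponential in the number of all attributes.

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O^*(2^{\delta N})$. SETH states that for each $\gamma>0$ there is $k$ such that $k$-SAT cannot be solved in time $O^*(2^{(1-\gamma)N})$ [7]. For a hypergraph $\mathbb G=(V,E)$, let $\tau(\mathbb G)$ be the smallest size of a *hitting set*, that is, a set of vertices meeting all edges. Call a CNF formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses. We use three known facts.

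- **(F1)** [8, 9] Satisfiability of sparse formulas is NP-hard. Under ETH there is $\delta_0>0$ such that it cannot be decided in time $O^*(2^{\delta_0N})$ for $N$ variables.
- **(F2)** [10] Under SETH, for each $\gamma>0$ there is $k$ such that $\tau$ cannot be computed in time $O^*(2^{(1-\gamma)N})$ for hypergraphs with $N$ vertices and edges of size at most $k$.
- **(F3)** [8] For all $k$ and $\eta>0$ there is $C$ such that a hypergraph as in (F2) can be replaced, in time $O^*(2^{\eta N})$, with at most $2^{\eta N}$ hypergraphs on the same vertices. Each has at most $CN$ edges, all of size at most $k$. A set is a hitting set of the input if and only if it is a hitting set of one of them.

We also use the standard graph $\mathbb G_\varphi$ of a sparse formula $\varphi$. Its vertices are the occurrences of literals. Two occurrences are adjacent if they lie in one clause or are complementary. This graph has maximum degree at most 4, at most $3N$ vertices and at most $6N$ edges. The formula is satisfiable if and only if $\tau(\mathbb G_\varphi)$ equals the number of vertices minus the number of clauses.

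## 3 Exact Algorithms

Both algorithms below are elementary. The second uses a search over partitions, as was done for Test Cover in [11].

**Theorem 1.** *A simplest ensemble of an arbitrary decision system can be found in time $O^*(2^{(1+o(1))W(n)})$, and also in time $O^*(2^{O(r(c+\log r))})$.*

*Proof.* By Kleitman's theorem [12], there are $2^{(1+o(1))W(n)}$ antichains of subsets of $A$. Order $2^A$ linearly and generate antichains by backtracking, each time adding a set that is later than, and incomparable with, all sets already chosen. Each antichain is visited once, with overhead $2^{O(n)}$. By Proposition 1, it suffices to keep the simplest complete one.

For the second bound, note that the exclusions realized by $B$ depend only on the partition of $U$ into indiscernibility classes of $B$. There are at most $r^r$ partitions. Run breadth-first search from $\{U\}$, where one step refines a partition by one attribute. This gives a smallest subset inducing each attainable partition, and some simplest ensemble uses only these subsets.

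Let $R\le rc$ be the number of exclusions. We may assume $R\ge1$. Give a subset $B$ the cost $(R+1)^{|B|}$. Dynamic programming over the $2^R$ sets of exclusions finds a cheapest complete family among the subsets found above. Neither a cheapest nor a simplest complete family has a redundant component, so each has at most $R$ components. For such families, the digits of the total cost in base $R+1$ count the components of each cardinality. Hence a cheapest family is a simplest one. □

## 4 Systems with Few Attributes

We will represent vertices of a hypergraph by subsets of attributes of equal size, rather than by single attributes. Representations of this kind were used for DNF minimization [13] and for doubly exponential lower bounds [6, 14]. To obtain the exact base, we need to use the entire middle layer of $2^A$, with no auxiliary attributes. Indeed, one more attribute would nearly double $W(n)$.

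In the following constructions, hypergraphs have at least one edge and no empty edges.

**Definition 3.** *A system $\mathbb A$ encodes $\mathbb G=(V,E)$ at level $H\ge1$ if there are distinct $H$-element sets $S_v\subseteq A$, $v\in V$, and exclusions $q_e$, $e\in E$, such that:*

1. *a set $B$ with $|B|\le H$ realizes $q_e$ if and only if $B=S_v$ for some $v\in e$;*
2. *every other exclusion is realized by a set with fewer than $H$ attributes.*

**Proposition 2.** *If $\mathbb A$ encodes $\mathbb G$ at level $H$, then each simplest ensemble has no component larger than $H$ and exactly $\tau(\mathbb G)$ components of size $H$.*

*Proof.* Take the sets $S_v$ for $v$ in a smallest hitting set, and add the smaller sets provided by condition 2. This family is complete. So a simplest ensemble has no component larger than $H$ and at most $\tau(\mathbb G)$ of size $H$. By condition 1, the vertices $v$ for which it contains $S_v$ form a hitting set. □

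**Proposition 3.** *Let $\mathbb G=(V,E)$ have edges of size at most $k$. Suppose that $h>k$, $|V|\le W(2h)$ and $2k|E|\le4^h$. In time $2^{O(h)}$ one can construct systems with exactly $2h$ attributes that encode $\mathbb G$ at level $h$, of each of the following kinds:*

*(a) consistent, with attribute values in $\{0,\dots,4\}$ and two decision classes;*

*(b) with attribute values in $\{0,1\}$, with no restriction on consistency or the number of classes.*

*Proof.* Let $|A|=2h$ and assign distinct $h$-element sets $S_v\subseteq A$ to the vertices. Say that $Z\subseteq A$ *blocks* an edge $e$ if $Z\cap S_v\neq\emptyset$ for all $v\in e$. If $B$ contains no $S_v$ with $v\in e$, then picking one attribute from each $S_v\setminus B$ gives a set of size at most $k$ that blocks $e$ and is disjoint from $B$.

(a) First choose vectors $x_e\in\{1,2,3,4\}^A$, $e\in E$, such that
$$x_e|_{S_v}\ne x_f|_{S_v}\quad\text{whenever } e\ne f\text{ and }v\in e\cup f.\tag{1}$$
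They can be chosen one by one, by exhaustive search. When $x_e$ is being chosen, each earlier edge rules out at most $2k\cdot4^h$ of the $16^h$ vectors, and $(|E|-1)\cdot2k\cdot4^h<16^h$.

The objects with decision 1 are the vectors $x_e$. For each edge $e$ and each set $Z$ of size at most $k$ that blocks $e$, add an object $x_e^Z$ with decision 0. It is obtained from $x_e$ by setting the values on $Z$ to 0. An object has decision 0 exactly when it contains a zero, so the system is consistent. The exclusion $(x_e^Z,1)$ is realized by $\{a\}$ for any $a\in Z$. The remaining exclusions are $q_e=(x_e,0)$.

If $B$ contains no $S_v$ with $v\in e$, then some $x_e^Z$ agrees with $x_e$ on $B$, so $B$ does not realize $q_e$. Conversely, let $v\in e$ and suppose that some $x_f^Z$ agrees with $x_e$ on $S_v$. Since $x_e$ has no zeros, we get $Z\cap S_v=\emptyset$ and $x_f|_{S_v}=x_e|_{S_v}$. By (1), $f=e$, which contradicts the fact that $Z$ blocks $f$. Thus $S_v$ realizes $q_e$.

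(b) Take an object $o$ with all values 0 and a decision $\star\notin E$. For each edge $e$ and each set $Z$ of size exactly $k$ that blocks $e$, add an object with decision $e$ whose vector is the indicator of $Z$. Any object that agrees with it on $Z$ has the same vector. So all its exclusions are realized by $Z$, and $|Z|<h$.

The remaining exclusions are $q_e=(o,e)$. For $v\in e$, every object with decision $e$ has a 1 on $S_v$, so $S_v$ realizes $q_e$. If $|B|\le h$ and $B$ contains no such $S_v$, take a blocking set of size at most $k$ disjoint from $B$. Extend it to exactly $k$ elements within $A\setminus B$, which is possible as $h>k$. The corresponding object has decision $e$ and agrees with $o$ on $B$. □

We can now show that the search through all antichains is essentially optimal.

**Theorem 2.** *Assume SETH and let $\varepsilon\in(0,1)$. No algorithm finds a simplest ensemble in time $O^*(2^{(1-\varepsilon)W(n)})$. This holds even for consistent systems with five-valued attributes and two decision classes. It also holds for systems with binary attributes, when inconsistency and any number of classes are allowed.*

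*Proof.* Suppose that there is such an algorithm for one of the two kinds of systems. Take $k$ from (F2) for $\gamma=\varepsilon/8$. Given a hypergraph with $N$ vertices and edges of size at most $k$, apply (F3) with $\eta=\varepsilon/8$. It suffices to compute $\tau$ for each resulting hypergraph.

Let $h$ be the largest integer with $W:=W(2h)\le N$. Since $W(2h+2)<4W(2h)$, we have $W>N/4$. Fix a set $V_0$ of $W$ vertices and try all $2^{N-W}$ choices for the part $T$ of a hitting set outside $V_0$. Delete the edges met by $T$ and intersect the others with $V_0$. If an empty edge appears, discard $T$. If no edge remains, $T$ is already a hitting set.

Otherwise we have a hypergraph on $V_0$ with at most $CN<4CW$ edges. As $W=O(4^h/\sqrt h)$, the assumptions of Proposition 3 hold for all sufficiently large $N$. The encoding takes time polynomial in $N$. By Proposition 2, the assumed algorithm then gives the least number of vertices that must be added to $T$. Up to polynomial factors, the total time is
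$$2^{\varepsilon N/8}\cdot2^{N-W}\cdot2^{(1-\varepsilon)W}\le2^{(1-\varepsilon/8)N},$$
contrary to (F2). □

## 5 Complete Boolean Tables

A *complete Boolean table* has $U=\{0,1\}^n$, the coordinates as attributes, and a decision $d:U\to\{0,1\}$. It has only one reduct, namely the set of variables on which $d$ depends, and this set is easy to compute. Nevertheless, its ensembles turn out to be almost as hard to optimize as those of arbitrary systems.

For nonconstant $d$, each object $u$ has exactly one exclusion. A set $B$ realizes it if and only if $B$ is a *certificate* for $u$, that is, all objects agreeing with $u$ on $B$ have decision $d(u)$. We must now provide certificates for all points of the cube, while keeping $2^n$ nearly linear in the size of the encoded graph. For this purpose we first subdivide the graph, so that adjacent vertices can be represented by almost equal sets. A related task, embedding sparse graphs as minors of a slightly larger hypercube, is studied in [15].

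Let $J_h$ be the Johnson graph. Its vertices are the $h$-element subsets of $\{1,\dots,2h\}$, and $s,y$ are adjacent if $|s\setminus y|=1$. The distance from $s$ to $y$ is $|s\setminus y|$, and exactly $\binom hj^2$ vertices lie at distance $j$ from a given one. The next proof combines routing through a random intermediate vertex [16] with pessimistic estimators [17].

**Proposition 4.** *Let $\mathbb G$ be a graph of maximum degree at most 4 whose vertices are distinct vertices of $J_h$. In time $2^{O(h)}$ one can choose, for each edge $st$ of $\mathbb G$, a simple path from $s$ to $t$ in $J_h$, so that each vertex of $J_h$ lies on at most $8h+6$ paths.*

*Proof.* Put $p(s,y)=\binom{h}{|s\setminus y|}^{-2}$, and $p_e(y)=p(s,y)+p(t,y)$ for $e=st$. The sum of $p(s,y)$ over all vertices $s$ of $J_h$ is $h+1$. Hence $\sum_ep_e(y)\le4(h+1)$.

For $e=st$, choose a uniformly random vertex $z$ of $J_h$, and uniformly random shortest paths from $s$ to $z$ and from $t$ to $z$. The first path has at most one vertex at each distance from $s$. Its distribution is invariant under the permutations of $\{1,\dots,2h\}$ preserving $s$, and these act transitively on the vertices at any given distance from $s$. So it visits $y$ with probability at most $p(s,y)$. The same holds for $t$. The union of both paths contains a simple path from $s$ to $t$. Therefore, for any nonnegative vertex weights $\omega$, a lightest such path $P$ satisfies
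$$\sum_{y\in P}\omega(y)\le\sum_y\omega(y)p_e(y).\tag{2}$$

Route the edges one at a time. Let $\lambda(y)$ count the paths through $y$ chosen so far, and put
$$\Phi=\sum_y2^{\lambda(y)}\prod_{f\text{ not yet routed}}(1+p_f(y)).$$
To route $e$, let $\omega(y)$ be the summand for $y$ without its factor $1+p_e(y)$, and choose a lightest path $P$. Then $\Phi$ changes by $\sum_{y\in P}\omega(y)-\sum_y\omega(y)p_e(y)$, which is nonpositive by (2). Initially $\Phi\le4^h\exp(4(h+1))\le2^{8h+6}$. Thus $\lambda(y)\le8h+6$ at the end. All weights are rational numbers with $2^{O(h)}$ bits, which gives the time bound. □

**Proposition 5.** *Let $\mathbb G$ be a graph of maximum degree at most 4 with at most $W(2h)$ vertices, $h\ge1$, and put $\ell=\lceil\log((h^2+1)(8h+7))\rceil$. In time $2^{O(h)}$ one can construct a graph $\mathbb G'$ of maximum degree at most 4, the number $\tau(\mathbb G')-\tau(\mathbb G)$, a set $\Omega$ of size $2h+16\ell$, and distinct sets $T_v\subseteq\Omega$ of size $h+\ell$ for the vertices of $\mathbb G'$, with the following properties. For each edge $e=vw$ of $\mathbb G'$ and $X_e=T_v\cup T_w$,*
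$$|T_v\cap T_w|\ge h-1,\qquad|X_e|\le h+2\ell+1,\qquad T_x\subseteq X_e\Rightarrow x\in\{v,w\}.\tag{3}$$

*Proof.* Place the vertices of $\mathbb G$ at distinct vertices of $J_h$ and apply Proposition 4. Subdivide each edge $st$ by new vertices, one placed at each inner vertex of its path. If their number is odd, insert one more next to $t$ and place it at $t$. Call the resulting graph $\mathbb G'$ and denote the placement by $\pi$. Subdividing an edge twice increases $\tau$ by exactly one [18]. So $\tau(\mathbb G')-\tau(\mathbb G)$ is half the number of new vertices.

Call two vertices of $\mathbb G'$ *close* if their places are equal or adjacent in $J_h$. Adjacent vertices of $\mathbb G'$ are close. Each place holds at most $8h+7$ vertices, and $J_h$ has degree $h^2$. So greedy colouring with $2^\ell$ colours gives different colours to distinct close vertices.

We represent colours by a superimposed code [19]. Choose greedily $2^\ell$ words in $\{1,\dots,16\}^\ell$ such that any two agree in fewer than $\ell/2$ positions. This is possible because one word rules out at most $2^\ell16^{\ell/2}=8^\ell$ words. Assign these words to the colours. Let $L_v$ be the set of the $\ell$ pairs (position, symbol) of the word assigned to the colour of $v$. Let $\Omega$ consist of $1,\dots,2h$ and all $16\ell$ such pairs, and put $T_v=\pi(v)\cup L_v$.

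Vertices with the same place have different colours, so the sets $T_v$ are distinct. The two inequalities in (3) hold because $v$ and $w$ are close. Now let $T_x\subseteq X_e$. Then $\pi(x)$ lies in $\pi(v)\cup\pi(w)$, which has at most $h+1$ elements. Hence $x$ is close to both $v$ and $w$. If $x\notin\{v,w\}$, its colour differs from both of theirs. Then $L_v\cup L_w$ contains fewer than $\ell$ elements of $L_x$, a contradiction. □

It remains to define the decision on the whole cube. Adding variables to pass from a partial to a total function goes back to Gimpel's reduction for DNF minimization, see [13]. Here the added variables are designed to lengthen the certificates of just those objects that represent edges.

**Proposition 6.** *The graph $\mathbb G'$ of Proposition 5 is encoded at level $H=h+16\ell+3$ by a complete Boolean table with $n=2h+31\ell+3$ attributes, which can be constructed in time $2^{O(h)}$.*

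*Proof.* Let $A=\Omega\cup Z$, where $Z$ is a set of $15\ell+3$ new attributes. Identify an object with the pair $(Y,Y')$ of its sets of ones in $\Omega$ and in $Z$. Put $\theta=h+2\ell+2$, so that $|X_e|<\theta$ for every edge $e$. Let $g(Y)=1$ if $|Y|\ge\theta$ or $Y$ contains some $T_v$, and $g(Y)=0$ otherwise. The function $g$ is monotone. Define
$$d(Y,Y')=\begin{cases}0&\text{if }Y=X_e\text{ for some edge }e\text{ and }Y'\ne Z,\\ g(Y)&\text{otherwise.}\end{cases}$$
Put $S_v=T_v\cup Z$, so that $|S_v|=H$. Let $q_e$ be the exclusion of the object $(X_e,Z)$, whose decision is 1.

For $v\in e$, an object agreeing with $(X_e,Z)$ on $S_v$ has the form $(Y,Z)$ with $Y\supseteq T_v$, so its decision is 1. Conversely, let $B$ be a certificate for $(X_e,Z)$. Changing any attribute in $Z$ changes the decision, so $Z\subseteq B$. The object $(X_e\cap B,Z)$ agrees with $(X_e,Z)$ on $B$, so $g(X_e\cap B)=1$. By (3), $B$ contains $T_v$ for some $v\in e$. This proves condition 1 of Definition 3.

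For condition 2, we give a certificate of size less than $H$ for every other object $(Y,Y')$.

1. *$g(Y)=0$.* Extend $Y$ to a maximal set $Y^+$ with $g(Y^+)=0$. Since $g$ vanishes on all sets smaller than $h+\ell$, we have $|Y^+|\ge h+\ell-1$. The set $\Omega\setminus Y^+$ is a certificate of size at most $h+15\ell+1$.

2. *$|Y|\ge\theta$.* Any $\theta$ elements of $Y$ form a certificate.

3. *$g(Y)=1$, $|Y|<\theta$, and $Y$ is none of the sets $X_e$.* Then $Y$ contains some $T_v$. By (3), $Y\subseteq X_e$ is possible only for the at most four edges at $v$. For each edge with $Y\subseteq X_e$, pick an element of $X_e\setminus Y$. Let $B$ consist of $Y$ and the picked elements. The first coordinate of an object agreeing on $B$ contains $Y$ and is none of the sets $X_e$. So $B$ is a certificate, and $|B|\le h+2\ell+5$.

4. *$Y=X_e$ for $e=vw$, and $Y'\ne Z$.* Pick $z\in Z\setminus Y'$ and let $B=(\Omega\setminus(T_v\cap T_w))\cup\{z\}$. By (3), $|B|\le h+16\ell+2$. An object $(Y_1,Y_1')$ agreeing on $B$ has $Y_1\subseteq X_e$ and $Y_1'\ne Z$. If $Y_1=X_e$, its decision is 0. Otherwise $Y_1$ misses an element of $T_v\cap T_w$. Then $g(Y_1)=0$ by (3), and the decision is again 0.

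These cases cover all remaining objects. □

**Theorem 3.** *Finding a simplest ensemble is NP-hard for complete Boolean tables, given with all their $2^n$ rows. Under ETH it cannot be done for such tables in time $2^{O(2^n/n^{95})}$.*

*Proof.* Given a graph with $N$ vertices and maximum degree at most 4, take the least $h\ge1$ with $W(2h)\ge N$. Then $4^h\le(2h+1)W(2h)=O(hN)$. Propositions 5 and 6 produce a complete Boolean table in time polynomial in $N$. By Proposition 2, any of its simplest ensembles determines $\tau$ of the graph. Applying this to $\mathbb G_\varphi$ proves NP-hardness.

Moreover, $2^\ell=O(h^3)$, so $2^n=8\cdot4^h\cdot2^{31\ell}=O(Nh^{94})$. Since $n\ge h$, we get $2^n/n^{95}=O(N/h)=o(N)$. An algorithm with the stated running time would contradict (F1). □

## 6 Systems with Few Objects

The second exponent in Theorem 1 has two terms, $rc$ and $r\log r$. The first comes from covering the exclusions and the second from optimizing a single component. We show that both are necessary.

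**Proposition 7.** *Let $\mathbb G$ be a graph with $M$ edges and maximum degree at most 4, and let $p,q$ be positive integers with $pq\ge3M$. In time polynomial in $pq$ and the size of $\mathbb G$, one can construct a consistent system with $p+5q$ objects and $q+1$ classes, such that $\tau(\mathbb G)$ can be read from any of its simplest ensembles.*

*Proof.* Let $\mathbb G^*$ consist of three disjoint copies of $\mathbb G$ and $pq-3M$ isolated edges. Then $\tau(\mathbb G^*)=3\tau(\mathbb G)+pq-3M$. Identify its edges with the cells $(i,j)$ of a $p\times q$ array. Take objects $u_1,\dots,u_p$ with decision 0. For $j=1,\dots,q$, take objects $y_{j,0},\dots,y_{j,4}$ with decision $j$.

For a vertex $v$ of $\mathbb G^*$, let $i_1,\dots,i_m$, $m\le4$, be the distinct rows containing edges at $v$. Define an attribute $a_v$ as follows. For $1\le s\le m$, put $a_v(u_{i_s})=s$, and put $a_v(y_{j,s})=s$ whenever the edge $(i_s,j)$ does not contain $v$. All other values of $a_v$ are 0.

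Then $\{a_v\}$ realizes $(u_i,j)$ if and only if the edge $(i,j)$ contains $v$. Indeed, if no edge in row $i$ contains $v$, then $a_v(u_i)=0=a_v(y_{j,0})$. If $i=i_s$, then the only object of class $j$ that can have value $s$ is $y_{j,s}$.

Add two attributes $z_1,z_2$ with $z_1(y_{j,0})=j$, $z_2(y_{j,s})=j$ for $s\ge1$, and all other values 0. The decision equals $z_1+z_2$, so the system is consistent. Each exclusion of an object $y_{j,s}$ is realized by $\{z_1\}$ or $\{z_2\}$, while neither set realizes any $(u_i,j)$. Hence a simplest ensemble consists of singletons, and their number lies between $\tau(\mathbb G^*)$ and $\tau(\mathbb G^*)+2$. This determines $\tau(\mathbb G)$. □

The next construction packs variables into blocks of logarithmic length, as is usual for slightly superexponential lower bounds [20]. A single object will check that two attributes agree on a whole block.

**Proposition 8.** *Given a sparse formula $\varphi$ with $N$ variables, in time $2^{O(N^{7/8})}$ one can either find that $\varphi$ is unsatisfiable, or construct a number $K$ and a consistent system with two classes and $O(N/\log N)$ objects, whose simplest ensembles consist of a single $K$-element set if and only if $\varphi$ is satisfiable.*

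*Proof.* We may assume $N\ge16$. Put $K=\lceil N^{1/8}\rceil$ and $b=\lfloor(\log N)/4\rfloor$. Split the clauses into $K$ groups of at most $\lceil3N/K\rceil$ clauses, and let $V_i$ be the set of variables of group $i$. For each assignment $\sigma$ of $V_i$ satisfying group $i$, create an attribute $a_{i,\sigma}$. Denote the set of these attributes by $A_i$. If some $A_i$ is empty, then $\varphi$ is unsatisfiable.

For $i<j$, split $V_i\cap V_j$ into blocks of size $b$ and at most one shorter block. Each variable belongs to at most three such intersections, so there are at most $3N/b+K^2$ blocks. For a block $I$, let $\sigma[I]\in\{0,1\}^b$ list the values of $\sigma$ on $I$ in a fixed order, padded with zeros. Create the following objects, with all unspecified values equal to a blank symbol $\bot$.

| Object | Decision | Values |
|---|---|---|
| $u_0$ | 1 | all blank |
| $u_{i,j,I}$, for $i<j$ and a block $I$ of $V_i\cap V_j$ | 1 | $\sigma[I]$ on each $a_{i,\sigma}$ and each $a_{j,\sigma}$ |
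| $y_i$, for $1\le i\le K$ | 0 | a symbol $\top$ on $A_i$ |
| $y_{i,j,\alpha,\beta}$, for $i<j$ and distinct $\alpha,\beta\in\{0,1\}^b$ | 0 | $\alpha$ on $A_i$ and $\beta$ on $A_j$ |

There are $O(N/b+K^24^b)=O(N/\log N)$ objects and $2^{O(N^{7/8})}$ attributes.

Call a set $B=\{a_{1,\sigma_1},\dots,a_{K,\sigma_K}\}$ a *selector*. Two objects can agree on $B$ only if they are nonblank on the same groups. For objects with different decisions, this leaves only the pairs $u_{i,j,I}$, $y_{i,j,\alpha,\beta}$. Such a pair agrees on $B$ exactly when $\sigma_i[I]=\alpha$ and $\sigma_j[I]=\beta$. Thus $B$ discerns the two classes if and only if the assignments $\sigma_i$ agree on all shared variables. So a discerning selector exists if and only if $\varphi$ is satisfiable. In particular, if the system is inconsistent, we report that $\varphi$ is unsatisfiable.

Suppose that it is consistent. Because of the objects $y_i$, a set realizing $(u_0,0)$ must meet every $A_i$. Hence every complete family has a component of size at least $K$. If a discerning selector exists, it therefore forms a simplest ensemble on its own. Conversely, if a single $K$-element set is complete, then it is a discerning selector. □

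**Theorem 4.** *Assume ETH. There is a constant $\delta>0$ with the following property. Let $c(r)$ be an integer function, computable in time polynomial in $r$, such that $2\le c(r)\le r$ and $c(r)\le c(r+1)\le c(r)+1$ for $r\ge2$. No algorithm finds a simplest ensemble in time $O^*(2^{\delta r(c(r)+\log r)})$ for all consistent systems with $r$ objects and at most $c(r)$ classes.*

*Proof.* Put $F(r)=r(c(r)+\log r)$ and note that $F(r+1)\le4F(r)$. Let $\Lambda$ be a sufficiently large absolute constant. Given a sparse formula $\varphi$ with $N$ variables, $N$ large, take the least $r$ with $F(r)\ge\Lambda N$. Then $r\le F(r)\le4\Lambda N\le N^2$, and $r$ tends to infinity with $N$.

If $c(r)\le\log r$, then $r\ge\Lambda N/(4\log N)$. So the system of Proposition 8 has at most $r$ objects.

If $c(r)>\log r$, then $rc(r)\ge\Lambda N/2$ and $c(r)\ge10$. Put $p=\lfloor r/2\rfloor$ and $q=\lfloor c(r)/10\rfloor$. Then $pq\ge rc(r)/60\ge\Lambda N/120\ge18N$, so Proposition 7 applies to $\mathbb G_\varphi$. It gives a system with $p+5q\le r$ objects and $q+1\le c(r)$ classes.

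In both cases, duplicate an object until there are exactly $r$ objects. This does not change the ensembles. An algorithm with the stated running time would then decide $\varphi$ in time $2^{4\delta\Lambda N+o(N)}$. For $\delta=\delta_0/(8\Lambda)$, this contradicts (F1). □

In particular, under ETH the optimal exponent is $\Theta(r\log r)$ for two classes and $\Theta(r^2)$ for an unrestricted number of classes.

## 7 Conclusions and Future Directions

We strengthened the NP-hardness theorem of [1] to matching upper and conditional lower bounds on running time. While a smallest reduct can be found in time $O^*(2^n)$, a simplest ensemble requires under SETH essentially as much time as a search through all antichains of attribute subsets. Under ETH the problem stays doubly exponential even for complete Boolean tables, where classical attribute reduction is trivial. We also determined, under ETH, the order of the optimal exponent in terms of objects and decision classes.

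Two gaps remain. For complete Boolean tables, our upper and lower exponents differ by a factor polynomial in $n$. We made no attempt to optimize the constant 95, and we do not know whether $W(n)$ is the right order there. Also, Proposition 8 uses a number of attributes that is superpolynomial in the number of objects. It would be interesting to decide whether the term $r\log r$ is still necessary when the number of attributes is polynomial in $r$.
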